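# ASYMPTOTICALLY MINIMAX ROBUST ESTIMATION IN MOVING AVERAGES WITH UNKNOWN COEFFICIENTS AND SYMMETRIC INNOVATIONS

Claude

*Autonomous unpublished manuscript*

A location parameter is estimated from $n$ observations whose errors are a moving average of symmetric i.i.d. innovations. There may be up to $n^{1/5}/\log n$ coefficients, with bounded absolute sum and with sum bounded away from zero. One estimator, which uses neither the coefficients nor $\varepsilon$, is shown to attain the exact asymptotic minimax bound for coverage probability, uniformly over all symmetric $\varepsilon$-contaminated normal innovations. No condition of small correlation, invertibility, smoothness or finite moments is needed. This removes the error of order $\rho^2$ from Portnoy's minimax theorem. With a sufficiently large multiple of $n/\log n$ coefficients, even uniform consistency can be impossible.

*Key words and phrases.* Robust estimation, noninvertible moving average, uniform asymptotic minimaxity, adaptive estimation.

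## 1. Introduction and the minimax bound

Huber [9] found the minimax asymptotic variance for location in independent contaminated normal samples. Portnoy [16] solved the same problem for a three term moving average, to first order in the dependence and on regular subclasses of the contamination neighborhood. Here the exact bound is attained uniformly over the whole neighborhood, with the dependence unknown.

Let $Y_1,Y_2,\dots$ be i.i.d. with distribution $G$, symmetric about zero, and let

$$X_i=\theta+\sum_{j=0}^{p-1}a_jY_{i+j},\qquad i=1,\dots,n. \tag{1.1}$$

Sections 1–3 apply equally to the circular version, in which the subscripts of $Y$ are read modulo $n$. Put $p=\lceil n^{1/5}/\log n\rceil$, $d=\sum_j a_j$ and, for $K\ge1$,

$$\mathscr A_n(K)=\Big\{a\in\mathbb R^p:\ \sum_j|a_j|\le K,\ |d|\ge 1/K\Big\}.$$

Shorter filters are padded with zeros, so any fixed finite filter with $d\neq0$ is eventually included. The model of [16] is the circular one with $a=(\rho,1,\rho)$.

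Let $\Phi$ and $\phi$ be the standard normal distribution and density. For $0<\varepsilon<1$ let $\mathscr F_\varepsilon$ consist of all distributions $(1-\varepsilon)\Phi+\varepsilon H$ with $H$ symmetric. Define $k$ and $V_\varepsilon$ by

$$2\Phi(k)-1+\frac{2\phi(k)}k=\frac1{1-\varepsilon},\qquad \frac1{V_\varepsilon}=(1-\varepsilon)(2\Phi(k)-1). \tag{1.2}$$

For a nonzero finite measure $G$, define the Fisher information $I(G)\in(0,\infty]$ by

$$\frac1{I(G)}=\inf\Big\{\frac{\int\psi^2\,dG}{(\int\psi'\,dG)^2}:\ \psi\in C_c^1(\mathbb R),\ \int\psi'\,dG\ne0\Big\}. \tag{1.3}$$

For a probability this is the usual information ([10], Section 4.2). Huber's least favorable distribution $G_\varepsilon\in\mathscr F_\varepsilon$ has $I(G_\varepsilon)=1/V_\varepsilon$.

Theorem 3.1 of [16] concerns an $M$-estimator which depends on $\rho$ and $\varepsilon$, and subclasses of $\mathscr F_\varepsilon$ defined by bounds on, among other things, the second moment and the smoothness of the density. For small $\rho$, the maximum asymptotic variance of this estimator exceeds that of any invariant competitor by at most $B\rho^2$, where $B$ depends on the bounds. Portnoy [17] extended the result to symmetric averages of any fixed length. He also showed that $M$-estimators cannot be optimal to second order unless they adapt to the dependence.

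The closest exact result is that of Lee and Martin [13]. Their "proper" $M$-estimators use the residuals of a fitted ARMA model and have asymptotic variance $d^2E\psi^2(Y)/(E\psi'(Y))^2$. With Huber's $\psi$ this is at most $d^2V_\varepsilon$. Adaptation to an unknown $G$, obtained for independent samples by Stone [19], was developed for time series by Kreiss [12] and by Drost, Klaassen and Werker [5]. Gassiat [6] studied noncausal autoregressions. These time series results concern invertible models of fixed order and a fixed innovation distribution satisfying regularity conditions. For independent symmetric samples with finite variance, Gupta, Lee and Price [8] give finite sample bounds.

A limit taken at fixed $G$ does not control the worst case over $\mathscr F_\varepsilon$ at any sample size, and under dependence the difference matters. An error of order $n^{-1/2}$ in the filter carries a fraction of that order of each outlier into other residuals, while $\mathscr F_\varepsilon$ permits outliers of any size. Such propagation is studied in [15] and [23].

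The main result, Theorem 3.1, gives one estimator $\hat\theta_n$ such that, for all $K\geq1$, $0<\varepsilon<1$ and $z>0$,

$$\lim_{n\to\infty}\ \inf_{\theta,\ a\in\mathscr A_n(K),\ G\in\mathscr F_\varepsilon}P\big\{n^{1/2}|\hat\theta_n-\theta|\le z|d|V_\varepsilon^{1/2}\big\}=2\Phi(z)-1. \tag{1.4}$$

No estimator does better, even if $a$ and $\varepsilon$ are known. For this estimator the inequality of [16] holds with $B=0$, on all of $\mathscr F_\varepsilon$, for every $\rho\ne-\frac12$. Relative to the later time series work, the new features are the uniformity over the full neighborhood, the absence of invertibility and moment conditions, and the growing order.

The method avoids estimating the filter. Every trial filter, right or wrong, is made to produce independent block estimates which are symmetric about $\theta$. It is then enough to find a filter whose block estimates are as concentrated as those of the true one. The construction is theoretical, and no efficient way of computing it is claimed.

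Section 2 expands the block estimator at the true filter, and Section 3 proves the main result. Section 4 shows that, for $\varepsilon\le\frac23$, the estimator of [16] is not approximately minimax on all of $\mathscr F_\varepsilon$. Section 5 considers longer filters. The appendix gives the uniform law of large numbers used to select a filter.

We begin with the lower bound. It uses the reduction to independent observations from Section 1 of [16], in a form which needs no inverse.

**THEOREM 1.1.** *Let $I(G)<\infty$, and let the filter $a\in\mathbb R^p$ vary with $n$, with $d\ne0$. For any estimators $\tilde\theta_n$, possibly randomized and depending on $a$ and $G$, and any $z>0$,*

$$\limsup_n\ \inf_\theta P\{n^{1/2}|\tilde\theta_n-\theta|\le z|d|\}\le2\Phi\big(zI(G)^{1/2}\big)-1 .$$

PROOF. Put $\mu=\theta/d$ and $\nu=n+p-1$. The data are a function of $Y_1+\mu,\dots,Y_\nu+\mu$. Thus $\tilde\mu=\tilde\theta_n/d$ is an estimator in an i.i.d. location model with information $I(G)$. The local asymptotic minimax theorem ([21], Theorem 8.11), applied to the loss $1\{|x|>z'\}$, gives

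$$\limsup_n\inf_\mu P\{\nu^{1/2}|\tilde\mu-\mu|\le z'\}\le2\Phi\big(z'I(G)^{1/2}\big)-1 .$$

Since $\nu/n\to1$, the result follows on letting $z'\downarrow z$. ∎

## 2. The basic expansion of a block estimator

Throughout, $n$ is large, and

$$m=\lfloor n^{3/5}\rfloor,\qquad L=m-p+1,\qquad \ell=p\log m,\qquad \chi(u)=\max(-1,\min(u,1)).$$

Write $\mathbf e$ for the vector of ones in $\mathbb R^L$. For $b\in\mathbb R^p$ define $S_b:\mathbb R^m\to\mathbb R^L$ by $(S_by)_i=\sum_{j=0}^{p-1}b_jy_{i+j}$.

Let $\Psi$ be the countable set of odd, compactly supported, continuously differentiable functions which are piecewise cubic with finitely many rational knots and rational coefficients. By Hermite interpolation, any odd function in $C_c^1$ can be approximated uniformly, together with its derivative, by members of $\Psi$.

A *rule* is a triple $c=(b,\beta,\psi)\in\mathbb R^p\times\mathbb R\times\Psi$. We associate with it an estimator $t_c(x)$ based on a block $x\in\mathbb R^L$.

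An *index* is a pair $\lambda=(J,\gamma)$, where $J\subset\{1,\dots,m\}$ has $p$ elements and $\gamma=(\gamma_i)_{i\in J}$ has entries in $\{j/m:j\in\mathbb Z,\ |j|\le m\}$. There are at most $m^p(2m+1)^p\le\exp(3\ell)$ indices. Consider the $m+1$ linear equations

$$t\mathbf e+S_by=x,\qquad y_i=\gamma_i\quad(i\in J) \tag{2.1}$$

in the $m+1$ unknowns $(t,y)$. Call $\lambda$ *regular* if the system is nonsingular, and denote its solution by $(t^\lambda,y^\lambda)$. Regularity depends only on $b$ and $J$.

Residual vectors are compared through the antisymmetric function

$$T(y,y')=\sum_{i=1}^m[\chi(y_i)+\chi(y_i')]\,\chi(y_i-y_i').$$

Let $\hat\lambda$ be the first regular index, in a fixed ordering, which minimizes $\max_{\lambda'}T(y^\lambda,y^{\lambda'})$, the maximum being over regular $\lambda'$. Put

$$t_c^0(x)=t^{\hat\lambda}+\frac\beta m\sum_{i=1}^m\psi(y_i^{\hat\lambda}),\qquad t_c(x)=\tfrac12[t_c^0(x)-t_c^0(-x)]. \tag{2.2}$$

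If no index is regular, take $t^0_c(x)=x_1$. The fits (2.1) are a variant of the elemental fits of robust regression [18]. Minimizing the worst of a family of bounded pairwise comparisons is an idea used in [1] and [2].

Adding $h\mathbf e$ to $x$ adds $h$ to each $t^\lambda$ and leaves $y^\lambda$ unchanged. Hence every rule satisfies

$$t_c(x+h\mathbf e)=t_c(x)+h,\qquad t_c(-x)=-t_c(x). \tag{2.3}$$

The perturbation $\zeta$ in the next theorem is needed only in Section 5.

**THEOREM 2.1.** *Given $K\ge1$, $\eta>0$ and $\psi\in\Psi$, there are $C$ and $n_0$ such that the following holds for $n\ge n_0$. Let $a\in\mathscr A_n(K)$, and let $Y=(Y_1,\dots,Y_m)$ have symmetric i.i.d. entries with*

$$P\{|Y_1|\le\tfrac12\}\ge\eta,\qquad |\alpha|\ge\eta,\quad\text{where }\alpha=E\psi'(Y_1).$$

*Let $x=\theta\mathbf e+S_a(Y+\zeta)$, where $\zeta$ is nonrandom and $\max|\zeta_i|\le1/m$. Then for $c=(a,d/\alpha,\psi)$, with probability at least $1-8/m$,*

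$$\Big|t_c(x)-\theta-\frac d{\alpha m}\sum_{i=1}^m\psi(Y_i)\Big|\le\frac{Cp^{1/2}\ell}m . \tag{2.4}$$

PROOF. All constants depend only on $K$, $\eta$ and $\psi$. We prove (2.4) for $t_c^0$ with probability at least $1-4/m$. Applying this to both $x$ and $-x$ gives the theorem.

Since $a\ne0$, the matrix $S_a$ has rank $L$. Thus $W=\{w:S_aw\in\mathbb R\mathbf e\}$ has dimension $p$. Define $\mu(w)$ on $W$ by $S_aw=d\mu(w)\mathbf e$. The solutions of $t\mathbf e+S_ay=x$ are exactly

$$t=\theta+d\mu(w),\qquad y=Y+\zeta-w,\qquad w\in W. \tag{2.5}$$

So $\lambda$ is regular precisely when the functionals $w\mapsto w_i$, $i\in J$, form a basis of the dual of $W$. The corresponding $w^\lambda$ is determined by $w_i^\lambda=Y_i+\zeta_i-\gamma_i$ for $i\in J$. In particular, it is independent of $(Y_i)_{i\notin J}$.

*Step 1: inequalities valid for all fits.* Write $D(w)=\sum_i\chi(w_i)^2$, and call $i$ *central* if $|Y_i|\le\frac12$. We claim that, with probability at least $1-4/m$, every $w=w^\lambda$ satisfies

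$$T(Y-w,Y)\ge\tfrac14\eta D(w)-C\ell, \tag{2.6}$$

$$\Big|\sum_i\big[\psi(Y_i-w_i)-\psi(Y_i)+\alpha\chi(w_i)\big]\Big|\le C(D(w)+\ell), \tag{2.7}$$

$$\text{if }|w_i|\le p/m\text{ for all central }i,\text{ then }\sum_i|\chi(w_i)|\le C\ell. \tag{2.8}$$

Fix a regular $\lambda$ and condition on $(Y_i)_{i\in J}$, so that $w$ is fixed. The terms with $i\in J$ contribute $O(p)$ to each sum, including $D(w)$.

For $i\notin J$, the $i$th term of $T(Y-w,Y)$ is at most $2|\chi(w_i)|$ in absolute value. By symmetry its mean is $\chi(w_i)E\chi(Y_i+w_i)$. The function $u\mapsto E\chi(Y_i+u)$ is odd, and for $u\ge0$,

$$E\chi(Y_i+u)=E[\chi(Y_i+u)-\chi(Y_i)]\ge\eta\min(u,\tfrac12)\ge\tfrac12\eta\chi(u).$$

The mean is therefore at least $\frac12\eta\chi(w_i)^2$. By Hoeffding's inequality, except with probability $\exp(-4\ell)$, the sum falls below its mean by at most $C(\ell D(w))^{1/2}\le\frac14\eta D(w)+C'\ell$. This gives (2.6).

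Since $\psi$ is bounded and $\psi'$ is bounded and Lipschitz, for all real $u$,

$$|\psi(Y_i-u)-\psi(Y_i)|\le C|\chi(u)|,\qquad |E[\psi(Y_i-u)-\psi(Y_i)]+\alpha\chi(u)|\le C\chi(u)^2 .$$

Hoeffding's inequality now gives (2.7), except with probability $2\exp(-4\ell)$.

If the set $\{i\notin J:|w_i|>p/m\}$ has more than $4\ell/\eta$ elements, it contains a central one except with probability $\exp(-4\ell)$. In that case (2.8) holds vacuously. If the set has at most $4\ell/\eta$ elements, then $\sum|\chi(w_i)|\le2p+4\ell/\eta$.

Summing over the indices, the total failure probability is at most $4\exp(-\ell)\le4/m$. The rest of the proof is deterministic.

*Step 2: a good fit exists.* Consider the span of the functionals $w\mapsto w_i$ on $W$ with $i$ central. Among its bases formed from these functionals, choose one of largest absolute determinant, indexed by $J_0$. (If the span is zero, $J_0$ is empty.) By Cramer's rule, each central functional is a combination of this basis with coefficients in $[-1,1]$.

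Extend $J_0$ to a set $J$ indexing a basis of the dual of $W$. Choose $\gamma_i$ within $1/m$ of $Y_i+\zeta_i$ for $i\in J_0$, and $\gamma_i=0$ for $i\in J\setminus J_0$. The resulting regular index $\lambda_0$ has $|w_i^{\lambda_0}|\le p/m$ for all central $i$. By (2.8), $\sum|\chi(w_i^{\lambda_0})|\le C\ell$.

*Step 3: the selected fit is good.* The summand of $T$ is bounded and Lipschitz, so moving one of its arguments by $u$ changes it by at most $C|\chi(u)|$. By Step 2 and (2.6), every regular $\lambda$ satisfies

$$T(y^\lambda,y^{\lambda_0})\ge T(Y-w^\lambda,Y)-C\ell\ge\tfrac14\eta D(w^\lambda)-C'\ell .$$

Antisymmetry gives $\max_\lambda T(y^{\lambda_0},y^\lambda)\le C'\ell$. The choice of $\hat\lambda$ then gives $T(y^{\hat\lambda},y^{\lambda_0})\le C'\ell$. Writing $w=w^{\hat\lambda}$ from now on, we obtain

$$D(w)\le C\ell. \tag{2.9}$$

*Step 4: the correction in (2.2) removes the error of the fit.* Put $\Sigma=\sum_{i=1}^m\chi(w_i)$. Let $\mathcal I$ be the set of $i\le L$ such that $|w_{i+j}|\le1$ for all $0\le j<p$. At most $D(w)$ coordinates of $w$ exceed one in absolute value. Hence

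$$m-|\mathcal I|\le p+pD(w)\le Cp\ell=o(m).$$

For each $j$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_{i\in\mathcal I}\chi(w_{i+j})-\Sigma\Big|\le(m-|\mathcal I|)^{1/2}D(w)^{1/2}\le Cp^{1/2}\ell .$$

Summing the identity $d\mu(w)=\sum_ja_jw_{i+j}$ over $i\in\mathcal I$ therefore yields

$$|\mathcal I|\,d\mu(w)=\sum_ja_j\sum_{i\in\mathcal I}\chi(w_{i+j})=d\Sigma+O(p^{1/2}\ell).$$

Also $|\Sigma|\le C(m\ell)^{1/2}$, so that

$$|\Sigma|\,(|\mathcal I|^{-1}-m^{-1})\le Cp\ell^{3/2}m^{-3/2}=o(p^{1/2}\ell/m).$$

Thus $d\mu(w)=d\Sigma/m+O(p^{1/2}\ell/m)$. Finally, $\zeta$ changes the sum in (2.2) by $O(1)$. By (2.5), (2.7) and (2.9),

$$t_c^0(x)-\theta=d\mu(w)+\frac d{\alpha m}\Big[\sum_i\psi(Y_i)-\alpha\Sigma+O(\ell)\Big].$$

The terms in $\Sigma$ cancel, and (2.4) follows. ∎

## 3. Exact asymptotic minimaxity

Put

$$N=\lfloor n/m\rfloor,\qquad \delta=1/\log\log n,\qquad N_1=\lceil\delta N\rceil,\qquad N_2=N-N_1 .$$

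For $r=1,\dots,N$ let $x^{(r)}=(X_{(r-1)m+1},\dots,X_{(r-1)m+L})$. These blocks involve disjoint sets of innovations. By (2.3), for every rule $c$ the variables $t_c(x^{(r)})$ are i.i.d. and symmetric about $\theta$. Let $F_c$ be their distribution function, and let $\hat F_c$ be its empirical version from the first $N_1$ blocks, the *pilot* blocks.

Fix an enumeration of $\Psi$. Let $\mathscr C_n$ be the set of rules whose $\psi$ is among the first $n$ members of $\Psi$ and has at most $n$ knots. A triple $(c,u,s)$ with $c\in\mathscr C_n$, $u\in\mathbb R$ and $s\in\{1/n,2/n,\dots,1\}$ is *acceptable* if

$$\sup_t\big|\hat F_c(t)-\Phi((t-u)/s)\big|\le2\delta. \tag{3.1}$$

Choose an acceptable triple $(\hat c,\hat u,\hat s)$ with the smallest $s$. The appendix shows that the choice can be made a measurable function of the pilot blocks, with $(\hat c,\hat s)$ unchanged by translation of the data.

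Let $R=\delta^{-1/4}$ and $f(u)=R\tanh(u/R)$. Define $\hat\theta_n$ and $\hat\sigma_n$ by

$$\sum_{r>N_1}f\Big(\frac{t_{\hat c}(x^{(r)})-\hat\theta_n}{\hat s}\Big)=0,\qquad \hat\sigma_n=\hat s\,(n/N_2)^{1/2}. \tag{3.2}$$

The root is unique, since $f$ is odd and strictly increasing. If no triple is acceptable, put $\hat\theta_n=X_1$ and $\hat\sigma_n=1$. The estimator $\hat\theta_n$ is invariant in the sense of [16], that is, it commutes with translations.

Selecting a location estimator by its estimated spread goes back to Jaeckel [11]. A pilot sample of vanishing relative size is used by Bickel [3], and robust merging of nearly normal block estimates is studied by Minsker [14].

**THEOREM 3.1.** *Let $K\ge1$ and $0<\varepsilon<1$. In model (1.1), the estimator (3.2) has the following properties.*

(a) *Relation (1.4) holds for every $z>0$. For any other estimators, the upper limit of the infimum in (1.4) is at most $2\Phi(z)-1$, even if $a$ is restricted to one known filter for each $n$.*

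(b) *Uniformly in $\theta$, $a\in\mathscr A_n(K)$ and $G\in\mathscr F_\varepsilon$, we have $n^{1/2}(\hat\theta_n-\theta)/\hat\sigma_n\to_D\mathcal N(0,1)$ and, for each $v>V_\varepsilon$, $P\{\hat\sigma_n^2\le vd^2\}\to1$.*

(c) *For a fixed finite filter with $d\ne0$ and each $G\in\mathscr F_\varepsilon$, $n^{1/2}(\hat\theta_n-\theta)\to_D\mathcal N(0,\sigma_0^2(G))$, where $\sigma_0^2(G)=d^2/I(G)$. The maximum of $\sigma_0^2(G)$ over $\mathscr F_\varepsilon$ is $d^2V_\varepsilon$. If invariant estimators are asymptotically normal with variance $\sigma^2(G)$ for each $G$ in a class $\mathscr F\subset\mathscr F_\varepsilon$, then*

$$\sup_{G\in\mathscr F}\sigma^2(G)\ge\sup_{G\in\mathscr F}\sigma_0^2(G).$$

We deduce this from a statement about sequences of distributions, in which mass may escape to infinity at any speed. Vague convergence means convergence of the integrals of compactly supported continuous functions.

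**THEOREM 3.2.** *Fix $K\ge1$, and let $\theta$, $a\in\mathscr A_n(K)$ and the symmetric innovation distribution $G_n$ vary with $n$. Suppose that $G_n$ converges vaguely to a measure $G$ with $G(\mathbb R\setminus\{0\})>0$. Then*

(i) $n^{1/2}(\hat\theta_n-\theta)/\hat\sigma_n\to_D\mathcal N(0,1)$;

(ii) $P\{\hat\sigma_n^2\le vd^2\}\to1$ *for every $v>1/I(G)$;*

(iii) *if $G_n=G$ for all $n$, then $n^{1/2}(\hat\theta_n-\theta)/d\to_D\mathcal N(0,1/I(G))$.*

PROOF. Replacing $(a,Y)$ by $(Aa,Y/A)$, for a constant $A\ge1$, changes neither the data nor $d^2/I(G)$. After enlarging $K$ we may therefore assume that $G(-\frac12,\frac12)>0$. Then $\liminf G_n(-\frac12,\frac12)>0$.

Fix $v>1/I(G)$. By (1.3), some $\psi\in C_c^1$ satisfies $\int\psi^2dG<v(\int\psi'dG)^2$. Since $G$ is symmetric, passing to the odd part of $\psi$ preserves the right side and does not increase the left. Since $G$ has mass off the origin, a small odd perturbation makes the left side positive. By approximation we may take $\psi\in\Psi$ with

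$$0<\int\psi^2\,dG<v\Big(\int\psi'\,dG\Big)^2. \tag{3.3}$$

By vague convergence, $\alpha_n=\int\psi'dG_n$ and $\tau_n^2=\int\psi^2dG_n$ tend to the integrals in (3.3). Put

$$c^*=(a,d/\alpha_n,\psi),\qquad s_n=\frac{|d|\tau_n}{|\alpha_n|m^{1/2}},\qquad s^*=\lceil ns_n\rceil/n .$$

Here $s_n$ is of exact order $m^{-1/2}$, and $s^*/s_n=1+O(m^{1/2}/n)$. For large $n$, $c^*\in\mathscr C_n$ and $s^*\le1$. The remainder in (2.4), divided by $s_n$, is $O(p^{1/2}\ell m^{-1/2})=O((\log n)^{-1/2})$. Theorem 2.1 and the Berry–Esseen theorem give

$$\sup_t\big|F_{c^*}(t)-\Phi((t-\theta)/s^*)\big|=O((\log n)^{-1/2})=o(\delta). \tag{3.4}$$

By Lemma A.1, the event $\mathcal E=\{\sup_{c\in\mathscr C_n}\sup_t|\hat F_c(t)-F_c(t)|\le\delta\}$ has probability tending to one. On $\mathcal E$, for large $n$, the triple $(c^*,\theta,s^*)$ is acceptable. Hence $\hat s\le s^*$. Since $mN_2/n\to1$,

$$\hat\sigma_n^2\le(1+o(1))\,d^2\tau_n^2/\alpha_n^2\qquad\text{on }\mathcal E .$$

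Together with (3.3), this proves (ii).

Now condition on pilot blocks in $\mathcal E$. All bounds below are uniform in these blocks. By (3.1), $F_{\hat c}(t)$ is within $3\delta$ of $\Phi((t-\hat u)/\hat s)$ for all $t$. Symmetry gives $F_{\hat c}(\theta-)\le\frac12\le F_{\hat c}(\theta)$, so $|\hat u-\theta|/\hat s=O(\delta)$. Consequently the variables

$$U_r=(t_{\hat c}(x^{(r)})-\theta)/\hat s,\qquad r>N_1,$$

are conditionally i.i.d. and symmetric, with distribution function uniformly within $O(\delta)$ of $\Phi$.

The functions $f'$ and $f^2$ have total variations $2$ and $2R^2$. By integration by parts, the expectations of their translates change by $O(\delta R^2)=o(1)$ when $U_r$ is replaced by a standard normal variable. Dominated convergence then gives

$$Ef'(U_r-h)\to1,\qquad Ef^2(U_r-h)\to1,$$

uniformly for $h$ in any interval shrinking to zero. Also $Ef(U_r)=0$.

Fix $z$. The variables $f(U_r-zN_2^{-1/2})$ thus have mean $-(z+o(1))N_2^{-1/2}$ and variance $1+o(1)$, and they are bounded by $R=o(N_2^{1/2})$. By monotonicity of $f$ and the Berry–Esseen theorem,

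$$P\Big\{\frac{n^{1/2}(\hat\theta_n-\theta)}{\hat\sigma_n}\le z\,\Big|\,\text{pilot}\Big\}=P\Big\{\sum_{r>N_1}f(U_r-zN_2^{-1/2})\le0\,\Big|\,\text{pilot}\Big\}\to\Phi(z). \tag{3.5}$$

Since $\Phi$ is continuous, the convergence is also uniform in $z$. This proves (i).

If $I(G)=\infty$, (iii) follows from (i) and (ii). Otherwise put $Q_n=|d|/\hat\sigma_n$, a function of the pilot blocks. By (3.5),

$$P\{n^{1/2}|\hat\theta_n-\theta|\le|d|\}=2E\Phi(Q_n)-1+o(1).$$

The left side does not depend on $\theta$. Theorem 1.1 therefore gives $\limsup E\Phi(Q_n)\le\Phi(I(G)^{1/2})$. On the other hand, $(I(G)^{1/2}-Q_n)_+\to_P0$ by (ii). As $\Phi$ is bounded and strictly increasing, it follows that $Q_n\to_PI(G)^{1/2}$. Now (i) gives (iii). ∎

PROOF OF THEOREM 3.1. Let $\psi_0(x)=k\chi(x/k)$ be Huber's function. Direct integration and (1.2) give

$$(1-\varepsilon)\int\psi_0^2\,d\Phi+\varepsilon k^2=(1-\varepsilon)\int\psi_0'\,d\Phi=1/V_\varepsilon. \tag{3.6}$$

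Let $G=(1-\varepsilon)\Phi+\varepsilon H$, where $H$ is a measure of mass at most one. Rounding the corners of $\psi_0$ and letting it descend slowly to zero gives functions $\psi_j\in C_c^1$ with $|\psi_j|\le k$, $-1/j\le\psi_j'\le1$ and $(\psi_j,\psi_j')\to(\psi_0,\psi_0')$ almost everywhere. They satisfy $\int\psi_j^2dH\le k^2$ and $\int\psi_j'dH\ge-1/j$. So (1.3) and (3.6) give Huber's inequality

$$1/I(G)\le V_\varepsilon. \tag{3.7}$$

By Helly's theorem, every sequence in $\mathscr F_\varepsilon$ has a subsequence converging vaguely to such a $G$. The proof of Theorem 3.2 applies along subsequences. If (b) failed, we could choose parameters along which it fails and then pass to such a subsequence, contradicting (i), (ii) and (3.7).

By (b), the lower limit of the infimum in (1.4) is at least $2\Phi(z(V_\varepsilon/v)^{1/2})-1$ for every $v>V_\varepsilon$. Letting $v\downarrow V_\varepsilon$, and applying Theorem 1.1 at $G_\varepsilon$, proves (a).

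The limit law in (c) is Theorem 3.2(iii). Its maximum variance is $d^2V_\varepsilon$ by (3.7), with equality at $G_\varepsilon$. For invariant estimators, Theorem 1.1 gives $\sigma^2(G)\ge d^2/I(G)$ when $I(G)<\infty$, and this inequality is trivial otherwise. ∎

REMARK. By (b), the intervals $\hat\theta_n\pm z\hat\sigma_nn^{-1/2}$ have coverage tending to $2\Phi(z)-1$ uniformly over $\mathscr A_n(K)$ and $\mathscr F_\varepsilon$. Their half-length is at most $(1+o_P(1))\,z|d|(V_\varepsilon/n)^{1/2}$.

## 4. Comparison with the first order estimator over $\mathscr F_\varepsilon$

One may ask whether the estimator of [16] remains approximately minimax when the bounds on $G$ are dropped. Take $a=(\rho,1,\rho)$ with $\rho>0$, indexed so that $X_i=\theta+Y_i+\rho(Y_{i-1}+Y_{i+1})$. The estimator is defined by

$$\psi_\rho(x)=\begin{cases}x,&|x|\le k,\\ \operatorname{sgn}(x)\,[k-2\rho(|x|-k)/V_\varepsilon]_+,&|x|>k.\end{cases}$$

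With $\theta=0$, its asymptotic variance ([16], Theorem A.4) is

$$\sigma_\rho^2(G)=\frac{E\psi_\rho^2(X_1)+2E\psi_\rho(X_1)\psi_\rho(X_2)+2E\psi_\rho(X_1)\psi_\rho(X_3)}{(E\psi_\rho'(X_1))^2}. \tag{4.1}$$

**PROPOSITION 4.1.** *Let $0<\varepsilon\le\frac23$ and $\kappa=(1-\varepsilon)^2+\varepsilon^2/2<1$. Let $G^{(\rho)}\in\mathscr F_\varepsilon$ have as its contaminating distribution the equal mixture of $\mathcal N(\pm\rho^{-3/2},1)$. Then*

$$\liminf_{\rho\downarrow0}\sigma_\rho^2(G^{(\rho)})\ge V_\varepsilon/\kappa .$$

PROOF. Write $Y_i=Z_i+\rho^{-3/2}\nu_i$. Here all variables are independent, $Z_i$ is standard normal, and $\nu_i$ equals $0,1,-1$ with probabilities $1-\varepsilon,\varepsilon/2,\varepsilon/2$. Put $\omega_i=\nu_{i-1}+\nu_{i+1}$, so that $P\{\omega_i=0\}=\kappa$. Then

$$X_i=Z_i+\rho(Z_{i-1}+Z_{i+1})+\rho^{-3/2}\nu_i+\rho^{-1/2}\omega_i .$$

The function $\psi_\rho$ descends with slope of order $\rho$ and vanishes beyond a point of order $1/\rho$. Hence, almost surely,

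$$\psi_\rho(X_i)\to\xi_i=1\{\nu_i=0\}\big[\psi_0(Z_i)1\{\omega_i=0\}+k\operatorname{sgn}\omega_i\big],$$

and $\psi_\rho'(X_i)\to1\{\nu_i=\omega_i=0,\ |Z_i|<k\}$. By bounded convergence, the denominator of (4.1) tends to $(\kappa/V_\varepsilon)^2$.

The product $\xi_1\xi_2$ vanishes unless $\nu_1=\nu_2=0$. Given that event, its factors are independent with mean zero, so $E\xi_1\xi_2=0$. Given $\nu_2$, the variables $\xi_1$ and $\xi_3$ are i.i.d., so $E\xi_1\xi_3\ge0$. The limit of the numerator is therefore at least

$$E\xi_1^2=(1-\varepsilon)\big[\kappa E\psi_0^2(Z_1)+(1-\kappa)k^2\big].$$

For $\varepsilon\le\frac23$ we have $\kappa\le1-\varepsilon$, and so $(1-\varepsilon)(1-\kappa)\ge\kappa\varepsilon$. By (3.6), $E\xi_1^2\ge\kappa/V_\varepsilon$. ∎

The minimax variance $(1+2\rho)^2V_\varepsilon$ tends to $V_\varepsilon$ as $\rho\downarrow0$. Over the full neighborhood, the excess variance of the first order estimator thus does not tend to zero. For $\varepsilon=.1$ its lower limit exceeds 22 percent.

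## 5. Moving averages of high or infinite order

Under a second moment bound, such as the one imposed in [16], Theorem 3.2 extends to infinite filters after a small randomization.

**THEOREM 5.1.** *Let $X_i=\theta+\sum_{j\in\mathbb Z}a_jY_{i+j}$, where the filter is fixed, $a_j=O(|j|^{-9})$, and $\sum_j a_jz^j\ne0$ for complex $|z|=1$. Let $G_n$ be as in Theorem 3.2, with uniformly bounded second moments. Apply (3.2) to $X_i+Z_i/n$, where the $Z_i$ are i.i.d. standard normal and independent of the data. Then conclusions (i)–(iii) of Theorem 3.2 hold with $d=\sum_ja_j$.*

PROOF. Keep only the $p$ lags nearest to zero, and let $\Delta\in\mathbb R^n$ be the resulting change in the observations. Then $E\|\Delta\|^2=O(np^{-17})$. Given the innovations, the original and truncated randomized samples are normal with covariance $n^{-2}$ times the identity, and their means differ by $\Delta$. The total variation distance between their unconditional laws is therefore at most

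$$nE\|\Delta\|=O(n^{3/2}p^{-17/2})\to0 .$$

So it suffices to treat the truncated filter, again written $a$. After a shift of subscripts it lies in $\mathscr A_n(K)$ for a fixed $K$ and large $n$, and its sum tends to $d$.

The randomized blocks are i.i.d. and symmetric about $\theta\mathbf e$, and Theorem 1.1 allows randomization. In the proof of Theorem 3.2, only (3.4) needs a new argument.

The Toeplitz matrix $S_aS_a^{\top}$ has symbol $|\sum a_jz^j|^2$, so its eigenvalues are bounded away from zero for large $n$. The added noise $Z/n$ in one block equals $S_a\zeta$, where $\zeta=S_a^\top(S_aS_a^\top)^{-1}Z/n$. By Markov's inequality,

$$P\{\|\zeta\|>1/m\}\le m^2E\|\zeta\|^2=O(m^3/n^2)=O(n^{-1/5}).$$

Theorem 2.1, applied conditionally on $Z$, now gives (3.4). ∎

This covers stationary ARMA errors of unknown orders, causal or not, provided neither polynomial vanishes on the unit circle and the innovations are symmetric and nondegenerate with finite variance.

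Over the full neighborhood, some limit on the length of the filter is necessary, even when the filter is known.

**PROPOSITION 5.2.** *Let $0<\varepsilon<1$, $A>\log(1/\varepsilon)$ and $q=\lceil An/\log n\rceil$. Consider the noncircular model $X_i=\theta+q^{-1}(Y_i+\dots+Y_{i+q-1})$, $i\le n$. For any estimators $\tilde\theta_n$ and any $r>0$,*

$$\inf_{\theta,\ G\in\mathscr F_\varepsilon}P\{|\tilde\theta_n-\theta|\le r\}\to0 .$$

PROOF. Let the contaminating distribution be uniform on $[-M,M]$. Divide the subscripts $1,\dots,n+q-1$ into residue classes modulo $q$. Each class has at most $n/q+2$ members. The probability that no class is entirely contaminated is at most

$$\eta_n=\exp(-q\,\varepsilon^{n/q+2}),$$

which tends to zero by the choice of $A$.

Condition on a pattern of contamination in which some class is entirely contaminated. Adding $qh$ to every innovation in that class adds $h$ to every $X_i$. For fixed $n$ and $h$, the resulting change in the conditional law of the innovations tends to zero in total variation as $M\to\infty$.

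Thus, for large $M$, the laws of the sample at $\theta=3rj$, $j=1,\dots,n$, are all within $2\eta_n$ of the law at $\theta=0$. The $n$ events $\{|\tilde\theta_n-3rj|\le r\}$ are disjoint, so one of them has probability at most $1/n$ at $\theta=0$. The infimum is therefore at most $1/n+2\eta_n$. ∎

The largest length for which (1.4) can be achieved in the noncircular model thus lies between the orders $n^{1/5}/\log n$ and $n/\log n$. It is not determined here.

## APPENDIX

*Uniform convergence over rules, and measurability of the selection.*

Two known bounds are used. First, $s\ge\nu$ real polynomials of degree at most $D$ in $\nu$ variables take at most $(8eDs/\nu)^\nu$ sign patterns in $\{-,0,+\}^s$. This is Warren's theorem [22], in the form given in [7]. Second, suppose that a class of sets picks out at most $\Pi$ subsets from any $N_1$ points. Then, for $N_1$ i.i.d. observations, the largest difference between empirical and true probabilities over the class exceeds $\delta$ with probability at most $8\Pi\exp(-N_1\delta^2/32)$ ([4], Theorem 12.5).

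**LEMMA A.1.** *Uniformly over all distributions of i.i.d. pilot blocks in $\mathbb R^L$,*

$$P\Big\{\sup_{c\in\mathscr C_n}\sup_u|\hat F_c(u)-F_c(u)|>\delta\Big\}\to0 .$$

PROOF. Fix one of the at most $n$ permitted functions $\psi$. Fix $N_1$ points of $\mathbb R^L$, and consider them together with their negatives. We count the subsets of the $N_1$ points picked out by $\{x:t_c(x)\le u\}$ as $(b,\beta,u)$ ranges over $\mathbb R^{p+2}$. The constants $C$ below are absolute.

Let $\Delta_J(b)$ be the determinant of (2.1). It has degree at most $m$. By Cramer's rule, $t^\lambda$ and $y_i^\lambda$ are polynomials in $b$ of degree at most $m$, divided by $\Delta_J(b)$. The subset picked out is determined by three rounds of sign tests, each carried out at all the points under consideration. Denominators are cleared by even powers of the determinants.

1. Test each $\Delta_J$. For regular indices, compare each $y_i^\lambda$ with $\pm1$ and with the knots of $\psi$, and compare each $y_i^\lambda-y_i^{\lambda'}$ with $\pm1$.

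2. Given these outcomes, each $T(y^\lambda,y^{\lambda'})$ is a fixed polynomial of degree at most two in the coordinates of $y^\lambda$ and $y^{\lambda'}$. Compare all pairs of these quantities. This determines $\hat\lambda$ at each point.

3. Given the first two rounds, $t_c(x)-u$ is a fixed polynomial of degree at most three in the coordinates of the two fits selected at $x$ and $-x$. Its coefficients are affine in $(\beta,u)$. Test its sign.

There are at most $m^{3p}$ indices. So, given the earlier outcomes, each round involves at most $n^{Cp}$ polynomials in $(b,\beta,u)$, of degree at most $9m$. By Warren's theorem each round has at most $n^{Cp^2}$ outcomes. Multiplying over the three rounds and summing over $\psi$ gives $\log\Pi\le Cp^2\log n$. Finally,

$$p^2\log n=O(n^{2/5}/\log n)=o(\delta^3N),\qquad N_1\delta^2\ge\delta^3N,$$

and the second bound quoted above completes the proof. ∎

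REMARK. For fixed $\psi$, the map $(x,b,\beta)\mapsto t_c(x)$ is semialgebraic. In particular it is jointly Borel, so the supremum in Lemma A.1 is measurable for the completed probability.

Condition (3.1) says that the ordered values of $(t_c(x^{(r)})-u)/s$, $r\le N_1$, lie in certain fixed intervals. For each of the finitely many pairs $(\psi,s)$, it is thus a semialgebraic condition on the pilot data and $(b,\beta,u)$. A semialgebraic set admits a semialgebraic, hence Borel, selection over its projection ([20], Chapter 6). Apply such a selection to the pilot data with $X_1$ subtracted from every entry, using the smallest possible $s$ and then the first possible $\psi$. Add $X_1$ to the selected $u$. This gives the choice required in Section 3.
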